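# The Price of Forgetting in Egocentric Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Egocentric conformal prediction gives each candidate state of a robot its own score and its own adaptive miscoverage level. Each level depends on the entire history, so existing implementations fix a finite set of candidates in advance. We ask whether the radius at an arbitrary state can instead be computed on demand from the last $W$ frames, while keeping exact long-run coverage $1-\alpha$ on every obstacle trajectory. It can, and we determine the cost. On i.i.d. scores, the minimax mean squared error of the conditional coverage is $(4+o(1))\alpha(1-\alpha)/W$. This is four times the error of the rolling quantile, which has no worst-case guarantee. If the score distribution is known, the constant is one. We also study monotone calibration, which ensures that the egocentric safe set always contains the obstacle-centric one. Monotonicity multiplies the optimal error for a known distribution by $(1+o(1))\log W$. In the worst case over distributions, it rules out any improvement over ignoring the data.

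## 1 Introduction

A robot moving through a crowd relies on learned forecasts of pedestrian motion, and it needs a margin against their errors. Conformal prediction (CP) supplies such margins to model predictive control (MPC) [1]. Since crowds are rarely exchangeable over time, the margins are often updated by adaptive conformal prediction (ACP) [2, 3], which attains the target coverage in the long run on every data sequence.

Shin, Lee and Yang [4] observed that many forecast errors are irrelevant to the state under consideration. Their *egocentric conformal prediction* (ECP) therefore runs a separate copy of ACP at each state. This creates a difficulty that is absent for a single score. The ACP level must be updated from the first time step, and the robot does not yet know which of a continuum of states it will need. The remedy in [4] is to discretize the states or the inputs.

The robot can, however, store its recent forecasts and observations, and these determine the recent scores at every state. This suggests our question: *can the radius be computed from the last $W$ scores alone without losing the guarantee of ACP, and how much accuracy is lost?* A second question comes from the comparison in [4] between egocentric and obstacle-centric safe sets, which assumes that their adaptive levels coincide. The assumption can be dropped if smaller scores always produce smaller radii. We ask what this monotonicity costs.

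The tension between long-run coverage and accuracy on stochastic data has been studied through step sizes [5, 6] and, recently, through lower bounds and tradeoffs [7, 8]. We measure accuracy by the squared error of the conditional coverage, as in [8]. The procedures in these works may depend on the whole past. Our restriction is *bounded recall*, which Schneider and Vodrahalli [9] studied for prediction with experts. In their setting, periodic restarts attain the optimal rate. In ours, meeting a coverage quota between restarts loses a logarithmic factor. Limited storage of calibration residuals is considered in [10]. The works [11, 12] enforce monotonicity in the coverage level, whereas we need monotonicity in the scores.

We answer both questions with sharp constants, for every fixed prediction horizon. The table gives the optimal error in units of $\alpha(1-\alpha)$, up to factors $1+o(1)$ as $W\to\infty$. In all four cases, coverage is required on every sequence.

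| | Known distribution | Worst-case distribution |
|---|---|---|
| All calibrators | $1/W$ | $4/W$ |
| Monotone calibrators | $(\log W)/W$ | $1$ |

To our knowledge, these optimal errors have not been determined before. Several ingredients are borrowed. The constant 4 is the variance factor of local linear regression at a boundary [13], and its lower bound is of Cramér–Rao type. The upper bound uses a Bahadur expansion [14] and coalescence in the spirit of Propp and Wilson [15]. Coalescence of quantile trackers on a common stream also appears in [16].

Section 2 defines the problem, and Section 3 relates it to ECP. Section 4 proves the first row of the table and constructs a calibrator that needs no grid. Section 5 proves the second row. The two longer upper-bound analyses are in the appendices.

## 2 The Setup

### 2.1 Notations

We fix a miscoverage level $\alpha\in(0,1)$ and a prediction horizon $i\ge1$, and put $\sigma^2=\alpha(1-\alpha)$. Constants in $O(\cdot)$ depend only on $\alpha$ and $i$. We write $\mathbb I[\cdot]$ for indicators, $\mathrm{clip}_{[a,b]}$ for projection onto $[a,b]$, and $\|X\|=(\mathbb EX^2)^{1/2}$ for random variables. The letter $F$ always denotes a continuous distribution function. Sequences are indexed by $\mathbb Z$. In an implementation, scores from before the start can be filled in arbitrarily.

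### 2.2 Calibration from Recent Frames

Let $\mathbf Y_t$ be the set of obstacle positions at time $t$, and let $\mathbf Y_{t|t-i}$ be its forecast from time $t-i$. We call this pair the *frame* at time $t$. The signed egocentric score at a state $\mathbf x$ is

$$
s^{\mathbf x}_t=d(\mathbf x,\mathbf Y_{t|t-i})-d(\mathbf x,\mathbf Y_t),
$$

where $d$ is the distance from a point to a set. The score in [4] is its positive part. The two give the same coverage events at nonnegative radii, and the signed version avoids an artificial atom at zero. We usually omit $\mathbf x$.

Put $D=W+i-1$. A *calibrator with recall $W$* is a sequence $\rho$ of Borel maps $\rho_t:\mathbb R^W\to[-\infty,\infty]$. It produces radii and misses

$$
R_t=\rho_t(s_{t-D},\dots,s_{t-i}),\qquad m_t=\mathbb I[s_t>R_t].
$$

Thus it may read the clock, but it keeps no other state. Infinite radii are allowed, as in ACP. The calibrator is *valid* if

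$$
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}m_t=\alpha\quad\text{for every real sequence }(s_t).\tag{1}
$$

It is *monotone* if every $\rho_t$ is nondecreasing in each argument. Let $\mathcal V_W$ be the class of valid calibrators with recall $W$, and let $\mathcal M_W$ be its monotone subclass.

When the scores are i.i.d. with law $F$, the conditional miss probability is $p_t=1-F(R_t)$. We define the *error* by

$$
\mathcal E(\rho,F)=\limsup_{T\to\infty}v_T,\qquad v_T=\frac1T\sum_{t=0}^{T-1}\mathbb E(p_t-\alpha)^2.
$$

For a valid calibrator, the average of $\mathbb Ep_t$ tends to $\alpha$ by bounded convergence. Hence

$$
v_T+\frac1T\sum_{t=0}^{T-1}\mathbb E\,p_t(1-p_t)\longrightarrow\sigma^2.\tag{2}
$$

The largest possible error is therefore $\sigma^2$. It is attained by switching between $+\infty$ and $-\infty$ on a fixed schedule.

Our lower bounds do not rely on unphysical scores. A single obstacle can generate any score sequence in $(0,1)$ at a given state, and an increasing bijection $\mathbb R\to(0,1)$ preserves all the definitions above.

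## 3 ACP for Egocentric Scores

### 3.1 Brief Review of ECP

In ECP, the radius $R^{\mathbf x}_t$ is an empirical quantile of recent scores at $\mathbf x$. Its miscoverage level is lowered after each miss and raised after each cover, which yields (1). The MPC then restricts the state planned for time $t$ to

$$
\mathcal S^{\rm ego}_t=\{\mathbf x: d(\mathbf x,\mathbf Y_{t|t-i})\ge r_{\rm safe}+R^{\mathbf x}_t\}.
$$

A state in this set can be closer than $r_{\rm safe}$ to an obstacle only if $m_t^{\mathbf x}=1$. The obstacle-centric set $\mathcal S^{\rm obs}_t$ is defined in the same way from the score $s_t^{\rm obs}$, the largest position error among the obstacles.

### 3.2 Dependence on the History

Although ECP takes its quantile over a window, its level has unbounded recall. If two histories end at different levels and later scores never fall between the two radii, the levels stay apart forever. Freezing the level gives the rolling quantile, the $k$-th largest of the last $W$ scores. When $k=\alpha(W+1)$ is an integer, $p_t$ has a beta law and the error is $\sigma^2/(W+2)$. However, this rule misses at every step of an increasing sequence.

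The history also affects the comparison of safe sets. The triangle inequality gives $s_t^{\mathbf x}\le s_t^{\rm obs}$, but the two scores miss at different times, so their levels separate. Applying one monotone calibrator to both scores would give $\mathcal S^{\rm obs}_t\subseteq\mathcal S^{\rm ego}_t$ at all times. Conversely, one near and one distant obstacle can generate any two ordered score sequences in $(0,1)$. On that range, monotonicity is exactly the condition that $R_t^{\mathbf x}\le R_t^{\rm obs}$ in every scene.

## 4 Egocentric Calibration with Bounded Recall

### 4.1 Lower Bounds

We first show that a valid calibrator must cancel the effect of each score on the total number of misses. For i.i.d. scores, let $\mathbb E_t$ integrate out $s_{t+1},s_{t+2},\dots$, and put $P_t=\mathbb E_t-\mathbb E_{t-1}$. Define

$$
Z_t=P_t\sum_{u=t}^{t+D}m_u.
$$

This is a function of $s_{t-D},\dots,s_t$. It is bounded by $D+1$ and integrates to zero in $s_t$.

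**Lemma 1.** *For every $\rho\in\mathcal V_W$ and every $F$, we have $\sum_{t=0}^{T-1}\mathbb EZ_t^2=o(T)$.*

*Proof.* The identity $m_u-\mathbb Em_u=\sum_{t=u-D}^uP_tm_u$ holds on every sequence. Summing it gives

$$
\sum_{u=0}^{T-1}(m_u-\mathbb Em_u)=\sum_{t=0}^{T-1}Z_t+O(D^2).
$$

By (1), the last sum is $o(T)$ on every sequence. By bounded convergence, its expectation under any law is also $o(T)$.

Now draw each $s_t$, $t\ge0$, with conditional density $1+Z_t/(2D+2)$ relative to $F$, and write $\tilde{\mathbb E}$ for the resulting expectation. These densities are at least $1/2$, so

$$
\tilde{\mathbb E}Z_t=\frac{\tilde{\mathbb E}\,\mathbb E_{t-1}Z_t^2}{2D+2}\ge\frac{2^{-D}\,\mathbb EZ_t^2}{2D+2}.
$$

Summing over $t$ proves the claim. ∎

**Proposition 1.** *For every $\rho\in\mathcal V_W$ and every $F$, we have $\mathcal E(\rho,F)\ge\sigma^2/(W+1)$.*

*Proof.* Put $\xi_t=m_t-p_t$. Then $Z_t=\xi_t+\sum_{u=t+i}^{t+D}P_tp_u$, and therefore

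$$
\|\xi_t-Z_t\|^2\le W\sum_{u=t+i}^{t+D}\|P_tp_u\|^2.
$$

Orthogonality gives $\sum_t\|P_tp_u\|^2\le\mathbb E(p_u-\alpha)^2$. Also $\|\xi_t\|^2=\mathbb Ep_t(1-p_t)$. Averaging over $t$ and using Lemma 1 and (2), we obtain $\sigma^2-v_T\le Wv_T+o(1)$. ∎

When $F$ is unknown, there is a second constraint: the calibrator must not lag behind a slow trend. This constraint persists under a small coverage tolerance.

**Proposition 2.** *For each $W$, let $\rho$ have recall $W$ and satisfy*

$$
\limsup_{T\to\infty}\Big|\frac1T\sum_{t=0}^{T-1}m_t-\alpha\Big|\le\beta
$$

*on every sequence, where $\beta=o(W^{-1/2})$. Then $\sup_F\mathcal E(\rho,F)\ge(4-o(1))\sigma^2/W$.*

*Proof.* Let $V=\sup_F\mathcal E(\rho,F)$. Let $F_\theta$ have the asymmetric Laplace density $\varphi(s-\theta)$, where

$$
\varphi(x)=\sigma^2e^{\alpha x}\quad(x\le0),\qquad\varphi(x)=\sigma^2e^{-(1-\alpha)x}\quad(x>0).
$$

The derivative of $\log\varphi(s_u-\theta)$ in $\theta$ is $y_u=\mathbb I[s_u>\theta]-\alpha$. It has mean zero and variance $\sigma^2$. At time $t$, put

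$$
X_0=\sum_{j=i}^Dy_{t-j},\qquad X_1=\sum_{j=i}^D\frac jW\,y_{t-j}.
$$

Write $\langle\cdot\rangle$ for expectation under i.i.d. $F_\theta$, averaged over $0\le t<T$ and $\theta\in[0,\Theta)$. The symbols $\lesssim$ and $\gtrsim$ hide additive terms that vanish when $T\to\infty$ and then $\Theta\to\infty$, with $W$ fixed. Fatou's lemma gives $\langle(p_t-\alpha)^2\rangle\lesssim V$ and $\langle p_t-\alpha\rangle\gtrsim-\beta$.

*Shifting the law.* The probability of a miss at time $t$ is Lipschitz in $\theta$, with derivative $\mathbb E[m_t(y_t+X_0)]$. Since a probability changes by at most one, $\langle m_t(y_t+X_0)\rangle\le1/\Theta$. Moreover,

$$
\mathbb E_{t-1}[m_ty_t]=\min(p_t,\alpha)-\alpha p_t\ge\sigma^2-|p_t-\alpha|.
$$

As $\mathbb E[m_tX_0]=\mathbb E[(p_t-\alpha)X_0]$, it follows that

$$
\langle(\alpha-p_t)X_0\rangle\gtrsim\sigma^2-\sqrt V.\tag{3}
$$

*Adding a trend.* Fix $\kappa\in(0,1]$ and put $\varepsilon=\kappa W^{-3/2}$. Choose $\theta_0$ uniformly from $[0,\Theta)$ and set $\theta_t=(\theta_0+\varepsilon t)\bmod\Theta$. Given $\theta_0$, draw independent scores $s_t\sim F_{\theta_t}$.

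Each $\theta_t$ is uniform, and a wraparound occurs in the last $D$ steps with probability at most $\varepsilon D/\Theta$. If $\theta_t=\theta$ and there is no wraparound, the likelihood ratio of the window relative to i.i.d. $F_\theta$ is

$$
\Lambda=\prod_{j=i}^D(1+r_j),\qquad 1+r_j=\frac{\varphi(s_{t-j}-\theta+\varepsilon j)}{\varphi(s_{t-j}-\theta)}.
$$

The coverage assumption applied to this process gives $\langle(p_t-\alpha)\Lambda\rangle\lesssim\beta$.

Under $F_\theta$, the $r_j$ are independent, centered and $O(\varepsilon j)$. Unless $s_{t-j}$ lies in an interval of length $\varepsilon j$ next to $\theta$, we have $r_j=-\varepsilon jy_{t-j}+O((\varepsilon j)^2)$. Hence $\|r_j+\varepsilon jy_{t-j}\|^2=O((\varepsilon j)^3)$. Also

$$
\Big\|\Lambda-1-\sum_jr_j\Big\|^2=\prod_j(1+\|r_j\|^2)-1-\sum_j\|r_j\|^2=O(\kappa^4).
$$

Thus $\|\Lambda-1+\varepsilon WX_1\|\le c\kappa^{3/2}$ for a constant $c=c(\alpha,i)$. Combining the last estimates yields

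$$
\langle(\alpha-p_t)X_1\rangle\lesssim\frac{2\beta\sqrt W}{\kappa}+c\sqrt{\kappa WV}.\tag{4}
$$

*Combining the constraints.* Since $\int_0^1(4-6x)^2dx=4$, we have $\|4X_0-6X_1\|^2=\sigma^2(4W+O(1))$. By (3), (4) and Cauchy–Schwarz,

$$
\sigma\sqrt{V(4W+O(1))}\ge4\sigma^2-4\sqrt V-\frac{12\beta\sqrt W}\kappa-6c\sqrt{\kappa WV}.
$$

Letting $W\to\infty$ and then $\kappa\to0$ gives $\liminf\sqrt{WV}\ge2\sigma$. ∎

### 4.2 Replay-ECP

Our calibrator starts from a rolling quantile corrected for trend. This base rule cancels most of its own excess misses as they pass through the window. We estimate that part and apply feedback only to the remainder. The remainder is so small that the feedback can be strong without affecting the leading error. Strong feedback makes runs with different starting times merge quickly, so a short replay suffices.

For sufficiently large $W$, set

$$
\lambda=\log W,\quad g=\lceil W^{1/8}\rceil,\quad L=i\lceil W^{7/8}\lambda^2\rceil,\quad n=W-3L,\quad k=\lceil\alpha n\rceil,\quad B=\sqrt W\lambda.
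$$

**The base rule.** Let $Q_t(K)$ be the $K$-th largest of the scores $s_{t-i-l}$, $0\le l<n$. It is $+\infty$ for $K<1$ and $-\infty$ for $K>n$. Put $z_{t,l}=\mathbb I[s_{t-i-l}\ge Q_t(k)]$ and

$$
\omega_l=\Big(1-\frac ln\Big)\Big(1-\frac{3l}n\Big),\qquad h_l=n(\omega_l-\omega_{l+1})=4-\frac{3(2l+1)}n.
$$

All sums over $l$ run over $0\le l<n$. The weights satisfy

$$
\omega_0=1,\quad\omega_n=0,\quad\sum_l\omega_l=O(1),\quad\sum_lh_l=n,\quad\sum_lh_l^2=4n-\frac3n.\tag{5}
$$

The base rank $K_t$ and the target miss count $G_t$ are defined by

$$
K_t=k-\Big\lfloor\sum_l(h_l-1)z_{t,l}\Big\rfloor,\qquad
\Phi_t=\mathrm{clip}_{[-B,B]}\sum_l\omega_lz_{t,l},\qquad G_t=\lfloor\alpha t+\Phi_t\rfloor.
$$

Here $\Phi_t$ estimates the excess that the base rule will cancel on its own.

**Trackers.** A tracker launched at $\tau\in i\mathbb Z$ has its own radii $\tilde R_t$ and misses $\tilde m_t=\mathbb I[s_t>\tilde R_t]$ for $t\ge\tau$. Define

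$$
C_t=G_\tau+\sum_{\tau\le u<t}\tilde m_u,\qquad
A_t=\sum_{\substack{\tau\le u<t\\ u\equiv t\ (\mathrm{mod}\ i)}}(\tilde m_u-\alpha),\qquad
e_t=\big(C_{\max(\tau,\,t-i+1)}-G_t\big)\,\mathbb I[t\in i\mathbb Z].
$$

Its radius is

$$
\tilde R_t=\begin{cases}+\infty,&A_t\ge B,\\-\infty,&A_t\le-B,\\Q_t(K_t-ge_t),&\text{otherwise.}\end{cases}
$$

We call the first two cases *overrides*. They are the usual means of enforcing coverage [2, 8].

Block $j$ consists of the times $jL\le t<(j+1)L$. Tracker $j$ is launched one block earlier, at $(j-1)L$, and its variables carry the superscript $j$. During block $j$, the actual misses $m_t$ are compared with this tracker through

$$
\Delta_t=C^{j-1}_{jL}+\sum_{u=jL}^{t-1}m_u-C^j_t.
$$

> **Algorithm 1: Replay-ECP, queried at a state $\mathbf x$ for a time $t$ in block $j$**
>
> 1. Compute $s^{\mathbf x}_{t-D},\dots,s^{\mathbf x}_{t-i}$ from the stored frames.
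> 2. Replay trackers $j-1$ and $j$ on these scores.
> 3. For $u=jL,\dots,t$: if $u\in i\mathbb Z$, $u>jL$ and $\Delta_u\ne0$, set $R_u=\operatorname{sign}(\Delta_u)\cdot\infty$. Otherwise set $R_u=\tilde R^j_u$.
> 4. Return $R_t$.

Given the scores, a direct implementation takes $O(W^2)$ operations.

**Proposition 3.** *For all sufficiently large $W$, Algorithm 1 has recall $W$. For every score sequence and every finite time interval $I$,*

$$
\Big|\sum_{t\in I}(m_t-\alpha)\Big|=O(\sqrt W\log W).\tag{6}
$$

*In particular, the algorithm is valid.*

*Proof.* The oldest score used in block $j$ has index $(j-2)L-i-n+1\ge t-D$. A tracker's radius at time $u$ uses no score after $u-i$. Between multiples of $i$, the algorithm copies tracker $j$. Whenever step 3 needs $\Delta_u$, it therefore equals $\Delta_{u-i+1}$, which also uses no score after $u-i$. This proves the recall claim.

The overrides keep $|A_t|\le B+1$. Adding the $i$ residue classes gives $|C_t-\alpha t|\le(i+1)(B+1)$ for every tracker. Hence $|\Delta_{jL}|=O(B)$.

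While $\Delta_u>0$, it decreases by one whenever tracker $j$ misses at a multiple of $i$ strictly inside the block. While $\Delta_u<0$, it increases by one whenever the tracker covers at such a time. It changes at no other step. There are $L/i-1$ such times. By the bound on $A_t$, the tracker misses at $\alpha L/i+O(B)$ of them and covers at the rest. Since $B=o(L)$, the difference reaches zero by the end of the block.

The algorithm thus makes exactly $C^j_{(j+1)L}-C^{j-1}_{jL}$ misses in block $j$. Consequently $C^j_t+\Delta_t$ has increments $m_t$, also across block boundaries. It stays within $O(B)$ of $\alpha t$, which proves (6). ∎

If $F$ is known, we make two changes. We take $\omega_l=1-l/n$, so that $h_l=1$ and $K_t=k$. In $\Phi_t$, we replace $z_{t,l}$ by $\mathbb I[F(s_{t-i-l})\ge1-\alpha]-\alpha$. Proposition 3 holds for this variant with the same proof.

**Proposition 4.** *For every $F$ and every $t$, Algorithm 1 satisfies*

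$$
\mathbb E(p_t-\alpha)^2\le\frac{4\sigma^2}W\big(1+O(W^{-1/8}\log^2W)\big).
$$

*The variant for a known $F$ satisfies the same bound under $F$, with $1$ in place of $4$.*

The proof is in Appendix A. Propositions 1–4 together give our first theorem.

**Theorem 1.** *As $W\to\infty$,*

$$
\inf_{\rho\in\mathcal V_W}\sup_F\mathcal E(\rho,F)=(4+o(1))\frac{\alpha(1-\alpha)}W.
$$

*For every fixed $F$,*

$$
\inf_{\rho\in\mathcal V_W}\mathcal E(\rho,F)=(1+o(1))\frac{\alpha(1-\alpha)}W.
$$

***Remark.*** The bound (6) is deterministic. It therefore holds at all states $\mathbf x$ at once, even when the obstacles react to the robot. Membership in $\mathcal S_t^{\rm ego}$ can be tested at any state without a grid or a discretization margin. If the frames also record the vehicle state, the same applies to scores indexed by a continuum of input sequences. These are guarantees for each fixed candidate. With $n_u$ inputs and a feasible MPC, the union bound of [4, Theorem 1] turns them into a long-run collision rate of at most $n_u\alpha$. We do not improve that factor.

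## 5 Monotone Calibration with Bounded Recall

### 5.1 Structure of Monotone Calibrators

Fix $\rho\in\mathcal M_W$ and $F$. Write $s_t=F^{-1}(1-U_t)$ with independent uniform variables $U_t$. Then

$$
p_t=f_t(U_{t-D},\dots,U_{t-i}),\qquad m_t=\mathbb I[U_t<p_t].\tag{7}
$$

Here $f_t$ belongs to the set $\mathcal K$ of coordinatewise nondecreasing maps $(0,1)^W\to[0,1]$. This set is compact in $L^1$: it is closed, and its members are approximated uniformly well by their averages over a fine grid.

Fix an integer $\ell>D$. Through (7), any tuple $(f_1,\dots,f_{\ell+2D})\in\mathcal K^{\ell+2D}$ defines $Z_1,\dots,Z_{\ell+D}$. We call the tuple *balanced* if these all vanish almost surely. The next lemma reduces our problem to balanced tuples.

**Lemma 2.** *Let $\Gamma$ be a continuous function on $\mathcal K^{\ell+2D}$ that is at least $\Gamma_0$ on balanced tuples. Then*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Gamma(f_{t+1},\dots,f_{t+\ell+2D})\ge\Gamma_0.
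$$

*Proof.* By (7), $m_t$ depends continuously on $f_t$ in $L^1$. Hence $\zeta=\sum_{t=1}^{\ell+D}\mathbb EZ_t^2$ is a continuous function of the tuple. By compactness, for each $\eta>0$ there is a finite $c_\eta$ such that $\Gamma\ge\Gamma_0-\eta-c_\eta\zeta$. Average this inequality over the shifts and apply Lemma 1. ∎

In a balanced tuple, the size of a score matters only through whether it caused a miss.

**Lemma 3.** *Consider a balanced tuple, and condition on $(U_t)_{t\le0}$. For almost every such conditioning, the following hold up to null sets.*

1. *The total $\Sigma=\sum_{u=1}^{\ell+2D}m_u$ does not depend on $U_1,\dots,U_\ell$.*
2. *For $t\le\ell$ and $u>t$, the probability $p_u$ depends on $U_1,\dots,U_t$ only through $m_1,\dots,m_t$.*

*Proof.* Write $\Sigma=\mathbb E_0\Sigma+\sum_{t\ge1}P_t\Sigma$. For $t\le\ell+D$, we have $P_t\Sigma=Z_t=0$. For larger $t$, the term $P_t\Sigma$ depends only on $U_{t-D},\dots,U_t$, whose indices exceed $\ell$. This proves the first claim.

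Resample one $U_t$ with $1\le t\le\ell$, and consider the event that $m_t$ is unchanged. By monotonicity, all later $p_u$ move weakly in the same direction, and so do all later $m_u$. Their sum is unchanged, so each $m_u$ is unchanged. The variable $U_u$ is uniform and independent of this event and of both values of $p_u$. Thus $p_u$ is also unchanged almost surely on the event.

We now use induction on $t$. Suppose that each event $\{(m_1,\dots,m_t)=\mu\}$ is a box in $(0,1)^t$. This holds for $t=1$. On such a box, each $p_u$ with $u>t$ is invariant under resampling any one of the first $t$ coordinates within the box. A box carries a product measure, so $p_u$ does not depend on these coordinates there. In particular, $p_{t+1}$ is constant on each box, and the events of order $t+1$ are again boxes. ∎

### 5.2 The Cost of Monotonicity

The logarithm comes from meeting a quota exactly. A similar harmonic sum governs the multisecretary problem [17].

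**Lemma 4.** *Let $m_1,\dots,m_n$ be binary variables with constant sum, and let $p_j=\mathbb P[m_j=1\mid m_1,\dots,m_{j-1}]$. If $n\ge n_0\ge2$, then*

$$
S:=\sum_{j=1}^n\mathbb E(p_j-\alpha)^2\ge\sigma^2\log n_0-\sqrt{\log n_0}.
$$

*Proof.* Let $P_j$ be the martingale projections for the filtration of the $m_j$. Since the sum is constant, $m_j-p_j=-\sum_{u>j}P_jp_u$. For $j<n$, this gives

$$
\sum_{u>j}\|P_jp_u\|^2\ge\frac{\mathbb Ep_j(1-p_j)}{n-j}\ge\frac{\sigma^2-\|p_j-\alpha\|}{n-j}.
$$

Summing over $j$ and using orthogonality and Cauchy–Schwarz, we get $S\ge\sigma^2\log n_0-2\sqrt S$. If $S\le\sigma^2\log n_0$, then $2\sqrt S\le\sqrt{\log n_0}$. Otherwise the claim is immediate. ∎

In particular, meeting a fixed quota every $W$ steps costs at least $(1-o(1))\sigma^2(\log W)/W$. A monotone calibrator need not work in blocks. We show that it nevertheless meets a quota on a random set of times.

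**Proposition 5.** *Uniformly over $\rho\in\mathcal M_W$ and $F$,*

$$
\mathcal E(\rho,F)\ge(1-o(1))\frac{\sigma^2\log W}W.
$$

*Proof.* Put $n_0=\lceil W/\log W\rceil$ and $\ell=D+n_0$. Consider a balanced tuple, conditioned as in Lemma 3. For $0\le t\le\ell$, let $\Psi_t$ be the function

$$
(U_{t+1},U_{t+2},\dots)\longmapsto\sum_{u=\ell+1}^{\ell+2D}m_u,
$$

with $U_1,\dots,U_t$ held at their realized values. We identify functions that agree almost everywhere. By Lemma 3, $\Psi_t$ is determined by $m_1,\dots,m_t$. In its first argument $U_t$, the function $\Psi_{t-1}$ can therefore change only at $U_t=p_t$.

Call step $t$ *active* if $\Psi_{t-1}$ does depend on $U_t$. At an active step, $\Psi_{t-1}$ determines $p_t$ as the location of its jump, and the pair $(\Psi_{t-1},\Psi_t)$ determines $m_t$. At an inactive step, $\Psi_t=\Psi_{t-1}$ for every value of $U_t$.

Now condition on $(\Psi_0,\dots,\Psi_\ell)$, which takes finitely many values. This fixes the active steps and their misses, and it confines each active $U_t$ to an interval. It places no restriction on the inactive $U_t$, which remain independent and uniform. At an inactive step, $p_t$ is therefore still the conditional probability of a miss given the earlier misses.

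The misses after time $\ell$ do not depend on $U_1,\dots,U_{\ell-D}$. Hence at least $n_0$ steps are inactive. By Lemma 3, $\Sigma$ is a fixed function of $(U_u)_{u>\ell}$, so the count $\sum_{t=1}^\ell m_t=\Sigma-\Psi_\ell$ is determined by $\Psi_\ell$. The number of misses at inactive steps is thus constant under our conditioning. Applying Lemma 4 and removing the conditioning gives

$$
\sum_{t=1}^\ell\mathbb E(p_t-\alpha)^2\ge\sigma^2\log n_0-\sqrt{\log n_0}
$$

for every balanced tuple. The left side is continuous on $\mathcal K^{\ell+2D}$. By Lemma 2, the same lower bound holds for $\ell\,\mathcal E(\rho,F)$. Finally, $\ell\sim W$ and $\log n_0\sim\log W$. ∎

A quota rule matches this bound. For $i>1$, delayed feedback could correct the same miss twice and so destroy monotonicity. Appendix B prevents this by rounding the count on a moving lattice.

**Proposition 6.** *For every $F$ and all sufficiently large $W$, some $\rho\in\mathcal M_W$ satisfies $\mathcal E(\rho,F)\le(\sigma^2\log W+O(1))/W$.*

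This rule uses $F$. The second part of the following theorem shows that some knowledge of $F$ is necessary.

**Theorem 2.** *For every $F$, as $W\to\infty$,*

$$
\inf_{\rho\in\mathcal M_W}\mathcal E(\rho,F)=(1+o(1))\frac{\alpha(1-\alpha)\log W}W.
$$

*For every $W$ and every $\rho\in\mathcal M_W$,*

$$
\sup_F\mathcal E(\rho,F)=\alpha(1-\alpha).
$$

*Proof.* The first statement combines Propositions 5 and 6.

For the second, define $f_t$ by (7) for the uniform law on $(0,1)$. Fix $N\ge1$. For $1\le a\le N$, let $F_a$ be the law of $1-U$ when $U$ is uniform on $J_a=((a-1)/N,a/N)$. Under $F_a$, the conditional miss probability is $\pi_a(f_t)$, where $\pi_a(x)=\mathrm{clip}_{[0,1]}(Nx-a+1)$. The functional

$$
\chi(f)=\frac1N\sum_{a=1}^NN^W\int_{J_a^W}\pi_a(f)\big(1-\pi_a(f)\big)
$$

is continuous on $\mathcal K$.

In a balanced tuple, Lemma 3 shows that $f_{D+1}(U_1,\dots,U_W)$ takes at most $2^W$ values almost everywhere. The $a$-th term of $\chi(f_{D+1})$ vanishes unless one of these values lies in $J_a$. Thus $\chi(f_{D+1})\le2^W/N$. Apply Lemma 2 to $-\chi(f_{D+1})$ and use (2) for each $F_a$. This gives

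$$
\frac1N\sum_{a=1}^N\mathcal E(\rho,F_a)\ge\sigma^2-\frac{2^W}N.
$$

Let $N\to\infty$. The reverse inequality follows from (2). ∎

## 6 Conclusions and Future Work

An egocentric conformal map can be evaluated on demand from a finite buffer of frames, with the long-run guarantee of ACP at every state. Matching the accuracy of the rolling quantile requires, asymptotically, exactly four times as many frames. If smaller scores must always give smaller radii, then distribution-free accuracy is impossible, and the error for a known distribution grows by a factor of $\log W$.

The constants are asymptotic. The parameters of Algorithm 1 were chosen for the proof and require very large $W$, and we make no claim about its performance at practical window sizes. Finding the second-order term would be useful. Our accuracy benchmark is i.i.d., and Theorem 2 uses determinism and exact coverage. Dependent scores, and monotone calibrators that randomize or slightly overcover, remain open.

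## Appendix A: Proof of Proposition 4

We use two concentration inequalities.

- For $N$ independent uniform variables, $\sup_z|\sum_u(\mathbb I[U_u\le z]-z)|$ exceeds $x$ with probability at most $2e^{-2x^2/N}$ [18].
- If martingale differences are bounded by $2$ and their conditional variances sum to at most $v$, their sum exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2v+4x)}$ [19].

Put $U_u=1-F(s_u)$ and $y_u=\mathbb I[U_u\le\alpha]-\alpha$. Almost surely, the $U_u$ are distinct and ordered oppositely to the scores. Let $q_t(K)=1-F(Q_t(K))$. For $1\le K\le n$, this is the $K$-th smallest of the $U_{t-i-l}$. The base rule has miss probabilities $p_t^0=q_t(K_t)$ and misses $m_t^0=\mathbb I[U_t<p^0_t]$. Set

$$
H_t=\frac1n\sum_lh_ly_{t-i-l},\qquad B_0=W^{1/2}\lambda^{3/4},\qquad b=W^{1/4}\lambda^{3/2}.
$$

Note that $gb=o(B_0)$ and $B_0=o(B)$.

**Step 1: a good event.** Fix a block $j$. Let $J_0=[(j-2)L,(j+1)L]$, and obtain $J$ by extending $J_0$ by $n+i$ steps to the left. Then $|J|\le2W$. Let $\Omega$ be the event that the following four conditions hold.

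- **(E1)** If $I\subseteq J$ is an interval, or the intersection of an interval with a residue class modulo $i$, then $|\sum_{u\in I}(\mathbb I[U_u\le z]-z)|\le B_0$ for all $z\in[0,1]$.
- **(E2)** If $I\subseteq J$ is an interval and $|z-\alpha|\le B/n$, then $|\sum_{u\in I}(\mathbb I[U_u\le z]-z-y_u)|\le b$.
- **(E3)** If $I\subseteq J_0$ is an interval, then $|\sum_{u\in I}(m^0_u-p^0_u-y_u)\,\mathbb I[|p_u^0-\alpha|\le B/n]|\le b$.
- **(E4)** If $t\in J_0$ and $1\le K\le n-g$, then $q_t(K+g)-q_t(K)\ge g/(4n)$.

Condition (E1) is controlled by the first inequality. The summands in (E2) and (E3) are martingale differences with conditional variance at most $B/n$. Since $b^2/B=\lambda^2$, the second inequality bounds each failure probability by $2e^{-c\lambda^2}$ for some $c=c(\alpha,i)>0$. For (E2), apply it with $b/2$ on a grid of mesh at most $1/W$, and interpolate by monotonicity. Each spacing in (E4) has the law of the $g$-th smallest of $n$ uniforms. It is too short with probability

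$$
\mathbb P[\mathrm{Bin}(n,g/(4n))\ge g]\le(e/4)^g.
$$

A union bound over polynomially many events gives $\mathbb P[\Omega^c]=O(W^{-3})$. In Steps 2 and 3, we work on $\Omega$ and all times lie in $J_0$.

**Step 2: the base rule follows the target.** If $|K-k|\le B/2$, then (E1) gives $|q_t(K)-\alpha|\le B/n$. Applying (E2) at $z=q_t(K)$ yields

$$
nq_t(K)=K-\sum_ly_{t-i-l}+O(b).\tag{8}
$$

Let $a_l$ be either $h_l-1$ or $\omega_l$. Both sequences are bounded, have bounded total variation, and have sum $O(1)$. Since $z_{t,l}=\mathbb I[U_{t-i-l}\le q_t(k)]$, summation by parts with (E2) and (E1) gives

$$
\sum_la_lz_{t,l}=\sum_la_ly_{t-i-l}+O(b)=O(B_0).\tag{9}
$$

Hence $|K_t-k|=O(B_0)$, and the clipping in $\Phi_t$ is inactive. Combining (8) and (9), we obtain

$$
q_t(K_t-r)=\alpha-H_t+O\Big(\frac{b+|r|}n\Big)\qquad\text{for integers }|r|\le B/4.\tag{10}
$$

Put $\Phi_t^*=\sum_l\omega_ly_{t-i-l}$. By (9), $\Phi_t=\Phi_t^*+O(b)$. By (5) and the definition of $h_l$,

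$$
\Phi^*_{t+1}-\Phi^*_t=y_{t+1-i}-H_t.
$$

Using (E3), (10) and $3L\le n$, we conclude that for $t\le t'$,

$$
\sum_{u=t}^{t'-1}m^0_u=\sum_{u=t}^{t'-1}(\alpha+y_u-H_u)+O(b)=G_{t'}-G_t+O(b).\tag{11}
$$

**Step 3: the feedback stays small.** Consider tracker $j-1$ or $j$ during the two blocks after its launch time $\tau$. Suppose that it has had no override before time $t$. For $u<t$, the inequality $C_u-G_u\ge i$ implies $e_u\ge0$, and hence $\tilde m_u\le m_u^0$. Similarly, $C_u-G_u\le0$ implies $\tilde m_u\ge m_u^0$.

If $C_t-G_t\ge i$, let $t_0<t$ be the last time at which this difference was below $i$. Such a time exists because $C_\tau=G_\tau$. By (11),

$$
C_t-G_t\le i+1+\sum_{u=t_0}^{t-1}m_u^0-(G_t-G_{t_0})=O(b).
$$

The symmetric argument gives a lower bound. The same reasoning applies at earlier times, so $|e_u|=O(b)$ for all $u\le t$.

All ranks used before time $t$ are therefore within $B/2$ of $k$. Their miss probabilities lie within $B/n$ of $\alpha$. Applying (E1) at $z=\alpha\pm B/n$ gives

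$$
|A_t|\le B_0+2LB/n<B.
$$

Thus there is no override at time $t$. By induction there is none at all, and (10) shows that the tracker's miss probability satisfies

$$
1-F(\tilde R_t)=\alpha-H_t+O(gb/n).\tag{12}
$$

**Step 4: consecutive trackers merge.** For $(j-1)L\le t\le jL$, put $\delta_t=C_t^{j-1}-C_t^j$. We always have $|\delta_t|=O(B)$. Let $\Omega_t$ be the event that, at all times from $(j-1)L$ to $t$, neither tracker has an override, both use ranks in $[1,n]$, and (E4) holds. These events decrease in $t$ and contain $\Omega$. Moreover, $\Omega_t$ is determined by the scores before time $t$.

On $\Omega_t$, the two radii agree if $t\notin i\mathbb Z$. If $t\in i\mathbb Z$ and $t>(j-1)L$, their ranks differ by $g\delta_{t-i+1}=g\delta_t$, and the tracker with the larger count has the larger radius. So $|\delta_t|$ cannot increase. It decreases by one if $s_t$ falls between the radii. By (E4), this has conditional probability at least $g|\delta_t|/(4n)$.

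Each of these $L/i-1$ steps therefore multiplies $\mathbb E[|\delta_t|\,\mathbb I[\Omega_t]]$ by at most $1-g/(4n)$. Since $gL/(in)\ge\lambda^2$,

$$
\mathbb P[\{\delta_{jL}\ne0\}\cap\Omega]=O(Be^{-\lambda^2/4})=O(W^{-3}).
$$

**Step 5: conclusion.** If $\delta_{jL}=0$, then $\Delta_{jL}=0$ and the algorithm copies tracker $j$ throughout block $j$. Thus $p_t$ satisfies (12) outside an event of probability $O(W^{-3})$. By (5),

$$
\|p_t-\alpha\|\le\|H_t\|+O(gb/n)\le\frac{2\sigma}{\sqrt n}+O(W^{-5/8}\lambda^{3/2}).
$$

As $n=W(1-O(W^{-1/8}\lambda^2))$, the first claim follows.

In the variant for a known $F$, we have $K_t=k$ by definition and $\Phi_t=\Phi_t^*$ on (E1), so (9) is not needed. The other steps are unchanged, and now $\|H_t\|=\sigma/\sqrt n$. ∎

## Appendix B: Proof of Proposition 6

We specify $p_t$ and use the radius $F^{-1}(1-p_t)$. We interpret it as $+\infty$ when $p_t=0$ and as $-\infty$ when $p_t=1$. The notation in this appendix is local.

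**The rule.** Divide time into blocks of length $W$, and give block $j$ the quota $K=\lfloor\alpha(j+1)W\rfloor-\lfloor\alpha jW\rfloor$. Put

$$
r=i^2+i,\qquad n=W-i-r,\qquad k=K-r.
$$

For large $W$, we have $0\le k\le n$. Number the steps of the block from zero. Let $C_u$ count its misses before step $u$, with $C_u=0$ for $u\le0$. Let $\bar C_u$ be the largest integer such that

$$
\bar C_u\le C_{u-i+1},\qquad\bar C_u\equiv iu\pmod{i^2}.
$$

Then $0\le C_u-\bar C_u\le r$. For $0\le u<n$, use

$$
p_u=\mathrm{clip}_{[0,1]}\frac{k-\bar C_u}{n-u}.
$$

Next use $p_u=0$ for $i$ steps. In the last $r$ steps, use $p_u=1$ on the first $K-C_n$ and $p_u=0$ on the rest. This rule has recall $W$.

**Validity.** We claim that $-r\le k-C_u\le n-u$ for $0\le u\le n$. This holds at $u=0$. Equality on the left forces $p_u=0$, and equality on the right forces $p_u=1$, so the claim follows by induction. Thus $0\le K-C_n\le r$, and the block contains exactly $K$ misses on every sequence.

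**Monotonicity.** Raise one score, at step $u_0$, and mark the new run with primes. No radius changes unless $u_0<n$ and this step turns from a cover into a miss. In that case $C'_u=C_u+1$ for $u>u_0$ until the outcomes differ again, and meanwhile $p'_u\le p_u$. If they do not differ again before step $n$, then $C_n'=C_n+1$, and $p'_u\le p_u$ throughout the block.

Otherwise, let $u_1<n$ be the first later step with different outcomes. The new run covers there and the old run misses, so the counts become equal again. The rounded counts differed at $u_1$, which requires

$$
C'_{u_1-i+1}=C_{u_1-i+1}+1\equiv iu_1\pmod{i^2}.
$$

For $1\le a<i$, the delayed counts used at step $u_1+a$ still differ by one. The larger is congruent to $iu_1+e$ for some $0\le e\le a$. Since $0<ia-e<i^2$, it is not congruent to $i(u_1+a)$. Both delayed counts therefore round to the same value, and the two runs agree at these steps. Afterwards their delayed counts agree as well. Hence no radius decreases.

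**Error.** Put $Y_u=(k-C_u)/(n-u)$ and $\xi_u=m_u-p_u$. The bounds on $k-C_u$ and $C_u-\bar C_u$ give $p_u=Y_u+\epsilon_u/(n-u)$ with $|\epsilon_u|\le r$. For $u<n-1$,

$$
Y_{u+1}=Y_u-\frac{\xi_u}{n-u-1}-\frac{\epsilon_u}{(n-u)(n-u-1)}.
$$

Since $Y_0=\alpha+O(1/n)$, it follows that

$$
p_u-\alpha=-\sum_{0\le v<u}\frac{\xi_v}{n-v-1}+O\Big(\frac1{n-u}\Big).
$$

The $\xi_v$ are orthogonal and bounded, so $\|p_u-\alpha\|=O((n-u)^{-1/2})$. This gives $\mathbb E\xi_v^2\le\sigma^2+O((n-v)^{-1/2})$. Substituting this bound, we obtain

$$
\mathbb E(p_u-\alpha)^2\le\frac{\sigma^2}{n-u}+O\big((n-u)^{-3/2}\big).
$$

The sum over $u<n$ is at most $\sigma^2\log W+O(1)$, and the remaining $i+r$ steps contribute $O(1)$. ∎
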